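# On the Weight Density of $L_2$-Regularized SVMs under Random Labels: Exact Cancellation Can Break the 50% Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L_2$-regularized linear SVM gives weight zero to every feature that occurs in no support vector. Lin et al. (2026) used this fact to cut model sizes by about half. In this work, we ask how much sparser the exact optimum can be when the data matrix is fixed and the labels are independent fair signs. In this setting the known mechanism removes at most half of the weights on average. For the squared hinge loss with generic feature values, and for least squares on every matrix, the same limit applies to all zeros.

We show that the limit nevertheless fails for SVMs, even under the differentiable squared hinge loss. For every positive multiple $k$ of six and every $C_0>0$, we construct a large, non-generic data matrix with a feature that occurs in $k$ instances. Its weight is exactly zero for all but a fraction $5e^{-ck}$ of the labelings, simultaneously for all regularization parameters $C\ge C_0$. Here $c>0$ is an absolute constant. Taking $k$ large and repeating this feature makes the weight density arbitrarily small for an arbitrarily large fraction of the labelings.

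We also prove two lower bounds for the squared hinge loss that need no genericity. The exceptional fraction is always at least $2^{-k}$. If the $n$ feature columns are linearly independent over $\ell$ instances, the density is $\Omega(1/\log(2\ell/n))$ with probability at least $1-2^{-n/2}$.

## 1 INTRODUCTION

When many linear classifiers share one data matrix, their storage cost depends on how many weights are exactly zero. We consider a matrix $X\in\mathbb R^{\ell\times n}$ with rows $\boldsymbol x_i^T$ and no zero column, labels $\boldsymbol y\in\{\pm1\}^\ell$, and the problem

$$\boldsymbol w^*=\arg\min_{\boldsymbol w}\ \frac12\|\boldsymbol w\|^2+C\sum_{i=1}^{\ell}\xi(y_i\boldsymbol w^T\boldsymbol x_i).\tag{1}$$

Unless stated otherwise, $\xi$ is the L2-loss (squared hinge loss) $\xi(s)=(1-s)_+^2$. The L1-loss is $(1-s)_+$. The *weight density* is $\mathrm{nnz}(\boldsymbol w^*)/n$.

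Moore and DeNero (2011) noticed that $w_j^*=0$ if feature $j$ occurs in no support vector. Lin et al. (2026) turned this observation into a computable certificate and showed that coordinate descent recovers such zeros. They reported savings of roughly 50% on multi-label tasks. To see how far these results can be improved, we distinguish two kinds of zeros.

- **Structural zero:** no support vector contains the feature.
- **Cancellation zero:** some support vectors contain the feature, but their contributions sum to exactly zero.

It is easy to produce either kind by fitting the matrix to one label vector. We therefore fix $X$ first and average over all labelings, which measures the saving provided by the matrix itself. Throughout, probabilities refer to uniform $\boldsymbol y\in\{\pm1\}^\ell$. We ask two questions.

**(RQ 1)** Is the average saving at most 50% for every data matrix?

**(RQ 2)** If not, what limits hold for every data matrix?

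There are good reasons to expect a positive answer to (RQ 1). Structural zeros obey the limit. Moreover, a nonzero linear form vanishes on at most half of all sign vectors. This is the simplest case of Littlewood–Offord theory (Erdős, 1945; Odlyzko, 1988), which also has nonlinear extensions (Costello et al., 2006). Finally, stable exact zeros are usually associated with nonsmooth objectives (Nikolova, 2000). For example, the degenerate SVM solutions of Rifkin et al. (1999) rely on the kink of the L1-loss, and the L2-loss has no kink.

Earlier lower bounds on SVM sparsity count support vectors (Steinwart, 2003; Bartlett and Tewari, 2007; Hsu et al., 2021). They do not control cancellation in $\boldsymbol w^*$, and to our knowledge neither question has been answered. Our contributions are as follows.

- **A negative answer to (RQ 1).** On a specially constructed matrix, a feature with $k$ occurrences is a cancellation zero with probability $1-e^{-\Omega(k)}$. With this feature repeated, the density is at most $\varepsilon$ with probability at least $1-\varepsilon$. On the same labelings, the certificate of Lin et al. (2026) cannot give an upper bound below $1-\varepsilon$.
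- **Lower bounds for (RQ 2).** The exponential rate is optimal up to the constant in the exponent. Further, such a small density requires linearly dependent features unless $\ell/n$ is exponential in $1/\varepsilon$.

All results concern the theoretical optimum. We make no claim that a particular solver finds cancellation zeros, or that they are common in real data.

**Paper organization** Section 2 gives the cases in which the 50% limit holds. Section 3 states the main theorem, and Section 4 describes the construction. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2 A FIRST OBSERVATION: THE KNOWN ZEROS STOP AT 50%

Define the signed residuals $r_i=y_i(1-y_i(\boldsymbol w^*)^T\boldsymbol x_i)_+$. Instance $i$ is a support vector if $r_i\ne0$. The optimality condition of (1) is

$$\boldsymbol w^*=2C\,X^T\boldsymbol r.\tag{2}$$

We often use the following consequence of (2). Suppose we append a column $\boldsymbol f$ to $X$. Its optimal weight is zero if and only if $\boldsymbol f^T\boldsymbol r=0$, where $\boldsymbol r$ is the residual vector before the column was added. In that case the other weights do not change.

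The next proposition is elementary. Part (i) uses the usual leave-out argument for support vectors (e.g., Vapnik and Chapelle, 2000). The proof is in Appendix A.1.

**Proposition 2.1.** *Suppose feature $j$ occurs in $k\ge1$ instances.*

*(i) It is a structural zero with probability at most $2^{-k}$.*

*(ii) Fix $C$ and the other columns. For Lebesgue-almost every choice of its $k$ nonzero values, it is not a cancellation zero for any labeling.*

*(iii) Under the least-squares loss $(1-s)^2$, we have $\Pr(w_j^*=0)\le1/2$ for every $X$ and $C$. Under the logistic loss, the same holds for every $X$ and all but countably many $C$.*

Structural zeros can approach the 50% limit. Take $C=1$, $\boldsymbol x_0=\boldsymbol e_0$, and $\boldsymbol x_i=2\boldsymbol e_0+P\boldsymbol e_i$ for $i\ge1$. As $P\to\infty$, the instances $i\ge1$ can be fitted at vanishing cost, so $w_0^*\to2y_0/3$. For large $P$, feature $i$ is therefore a structural zero exactly when $y_i=y_0$.

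## 3 MAIN RESULT: SPARSITY FOR ALMOST ALL LABELINGS

By Proposition 2.1, a larger average saving must come from exact cancellation among residuals that depend on every label. Our main theorem shows that this can be the typical outcome. The proof is in Appendix A.4.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $k$ be a positive multiple of six, $\varepsilon\in(0,1)$, and $C_0>0$. Then there exist*

- *a rational matrix $X\in\mathbb Q^{\ell\times n}$ with no zero column,*
- *a set $J$ of at least $(1-\varepsilon)n$ identical columns, each with exactly $k$ nonzeros, and*
- *a set $\mathcal Y$ of at least $(1-5e^{-ck})2^\ell$ labelings,*

*such that the following hold for every $\boldsymbol y\in\mathcal Y$ and every $C\ge C_0$.*

*(i) Under both the L2-loss and the L1-loss, $w_j^*=0$ for all $j\in J$. In particular, the density is at most $\varepsilon$.*

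*(ii) Under the L2-loss, each feature in $J$ occurs in at least $k/2$ support vectors.*

The substance of the theorem is the statement about a single feature. Repetition only converts it into a statement about density.

Theorem 4.2 of Lin et al. (2026) certifies only structural zeros, so by (ii) it detects no feature in $J$. Also, one matrix works for a whole half-line of values of $C$. By Proposition 2.1(iii), no analogue of Theorem 3.1 holds for least squares or logistic regression.

The proof gives $c=2^{-49}$, and the matrix has at least exponentially many rows in $k$. We have not optimized either quantity.

## 4 CONSTRUCTION: HOW CAN A SMOOTH LOSS CANCEL EXACTLY?

We build a matrix and a column $\boldsymbol f$ such that $\boldsymbol f^T\boldsymbol r=0$ for almost all labelings. The main difficulty is that every auxiliary instance also receives a random label, so auxiliary instances can only give approximate control over the weights. We first show that approximate control is enough.

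### 4.1 Blocks: Exact Integers from Inexact Weights

Let $M=2^{17}$, $\boldsymbol 1=(1,1,1)$, and

$$\boldsymbol u=(1,2,4),\qquad \boldsymbol o=(1-1/M,\,1,\,1),\qquad \boldsymbol v=(2M,\,4-3M,\,M-2).$$

These vectors satisfy

$$\boldsymbol v^T\boldsymbol u=\boldsymbol v^T\boldsymbol o=0,\qquad \boldsymbol v^T\boldsymbol 1=2,\qquad \|\boldsymbol v\|_1\le6M,\qquad\|\boldsymbol v\|^2\le14M^2.\tag{3}$$

A *block* consists of three instances with predictions $\boldsymbol p=a\boldsymbol o+t\boldsymbol u$, where $a$ and $t$ are variables. For labels $\boldsymbol\eta\in\{\pm1\}^3$, its loss and residuals are

$$L_{\boldsymbol\eta}(a,t)=\frac12\sum_{i=1}^3(1-\eta_ip_i)_+^2,\qquad \hat r_i=\eta_i(1-\eta_ip_i)_+.$$

We use two states of a block.

- **Active:** all $|p_i|<1$. Then $\hat{\boldsymbol r}=\boldsymbol\eta-\boldsymbol p$ has no zero entry. By (3), $\boldsymbol v^T\hat{\boldsymbol r}=\boldsymbol v^T\boldsymbol\eta$, which is an even integer.
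- **Silent:** $\boldsymbol\eta=\boldsymbol 1$ and all $p_i>1$. Then $\hat{\boldsymbol r}=\boldsymbol 0$.

At $a=1$, a block with any labels is active for $-1/2<t<0$. A block labeled $\boldsymbol 1$ is silent for $t>1/M$. Both states are open conditions, so small errors in $(a,t)$ do not change $\boldsymbol v^T\hat{\boldsymbol r}$ at all.

We take $2N$ blocks, where $N=k/6$. They share $a$, and block $b$ has its own variable $t_b$. Put $\sigma_b=1$ for $b\le N$ and $\sigma_b=-1$ for $b>N$. The column $\boldsymbol f$ equals $\sigma_b\boldsymbol v$ on block $b$ and is zero on all instances added later. It has exactly $k$ nonzeros.

### 4.2 Balancing: One Convex Function Chooses the Silent Blocks

Let $\pi=(\boldsymbol\pi_1,\dots,\boldsymbol\pi_{2N})$ collect the label triples of the blocks. If all blocks are active, their total contribution is the even integer

$$E(\pi)=\sum_b\sigma_b\boldsymbol v^T\boldsymbol\pi_b.$$

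Silencing a block labeled $\boldsymbol 1$ changes this total by $-2\sigma_b$. We call $\pi$ *good* if at least $|E(\pi)|/2$ blocks are labeled $\boldsymbol 1$ and have $\sigma_b=\operatorname{sign}E(\pi)$. For good $\pi$, let $D(\pi)$ be the first $|E(\pi)|/2$ such blocks. If $E(\pi)=0$, then $\pi$ is good and $D(\pi)$ is empty. By definition,

$$\sum_{b\notin D(\pi)}\sigma_b\boldsymbol v^T\boldsymbol\pi_b=0.\tag{4}$$

For large $N$ almost every $\pi$ is good, because $|E(\pi)|$ is typically of order $\sqrt N$, while about $N/8$ blocks of each sign are labeled $\boldsymbol 1$.

We want the optimum to silence exactly the blocks in $D(\pi)$. Let $d(\boldsymbol\eta)=\sum_{i:\eta_i=-1}u_i$. This map is a bijection from label triples to $\{0,\dots,7\}$. We define the target $\boldsymbol t^\pi$ by

$$t_b^\pi=\begin{cases}2/M,& b\in D(\pi),\\ -d(\boldsymbol\pi_b)/16-2/M,& b\notin D(\pi).\end{cases}\tag{5}$$

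At $(a,\boldsymbol t)=(1,\boldsymbol t^\pi)$, the blocks in $D(\pi)$ are silent and all others are active. The next lemma gives a single convex penalty, independent of the labels, that leads to the correct target for every good $\pi$. It uses one extra scalar variable $z$. The proof is in Appendix A.2.

**Lemma 4.1.** *There are rational linear forms $\lambda_1,\dots,\lambda_G$ in $(a,\boldsymbol t,z)$ with the following property. Define*

$$\Psi_\pi(a,\boldsymbol t,z)=\frac12\|\boldsymbol t\|^2+\sum_bL_{\boldsymbol\pi_b}(a,t_b)+\sum_{g=1}^G|\lambda_g(a,\boldsymbol t,z)|.\tag{6}$$

*For every good $\pi$, the function $\Psi_\pi(1,\cdot,\cdot)$ has a unique minimizer, of the form $(\boldsymbol t^\pi,z^\pi)$.*

Convexity does not permit arbitrary targets. It permits (5) because changing one label triple switches only $O(M)$ other blocks, and each switch costs $O(M^{-2})$ in the objective. The total cost $O(1/M)$ is smaller than the effect of the label change itself.

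### 4.3 Groups: Absolute Values from Randomly Labeled Instances

Problem (1) has no absolute-value terms, so we must produce them from instances. Let $h$ be a large integer. For a scalar $\lambda$, a *group* has $m=h^6$ instances and its own variables $\boldsymbol q\in\mathbb R^m$. Its predictions are

$$p_i=\lambda/h^2+q_i-\bar q,\qquad\text{where }\bar q=\frac1m\sum_iq_i.$$

For $\theta\in[1/2,1]$, define the convex function

$$V(\lambda)=\min_{\boldsymbol q}\ \frac{\|\boldsymbol q\|^2}{2h^4}+\frac\theta2\sum_{i=1}^m(1-y_ip_i)_+^2.\tag{7}$$

We call the group *balanced* if its mean label has absolute value at most $h^{-5/2}$. The proof of the next lemma is in Appendix A.3.

**Lemma 4.2.** *As $h\to\infty$,*

$$V(\lambda)=h^2/2+|\lambda|+O(h^{-1/2}),$$

*uniformly over balanced labels, $\theta\in[1/2,1]$, and $\lambda$ in any fixed bounded set.*

The mean prediction in a group is fixed at $\lambda/h^2$. To move this mean in either direction while keeping the margins near one or above, the two classes must move further apart. The regularizer charges for this separation at first order, which produces $|\lambda|$.

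### 4.4 Assembling the Data Matrix

The data set contains

1. one *anchor* instance, with prediction $a$ and label $y_0$;
2. the $2N$ blocks;
3. one group for each form $\lambda_g(a,\boldsymbol t,z)$ of Lemma 4.1.

Every prediction is a rational linear form in the variables. We take $ha$, $\boldsymbol t$, $z/h$, and the vectors $\boldsymbol q/h^2$ as the weights. The coefficients of these weights in the predictions are the feature values. Each instance other than the anchor also receives a *private* feature, which has value one in that instance and zero elsewhere.

Call the resulting matrix $X_0$. We obtain $X$ by appending copies of $\boldsymbol f$ and multiplying the whole matrix by a large integer $S$.

## 5 LOWER BOUNDS FOR EVERY DATA MATRIX

We now turn to (RQ 2) under the L2-loss. The first bound shows that some exceptional labelings are unavoidable. The proof is in Appendix A.5.

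**Theorem 5.1.** *For every $X$ and $C>0$, a feature $j$ with $k\ge1$ occurrences satisfies $\Pr(w_j^*\ne0)\ge2^{-k}$.*

Combining this with Theorem 3.1, for each fixed $C$ and each positive multiple $k$ of six,

$$2^{-k}\ \le\ \inf\ \Pr(w_j^*\ne0)\ \le\ 5e^{-ck}.$$

The infimum is over all matrices and all their features with $k$ occurrences. For generic feature values, the same probability is at least $1-2^{-k}$ by Proposition 2.1.

The second bound explains why our example uses dependent columns. The proof is in Appendix A.6.

**Theorem 5.2.** *Let $X$ have rank $\rho$, and let $C>0$. For every integer $1\le s\le\rho$,*

$$\Pr\big(\mathrm{nnz}(\boldsymbol w^*)\le s\big)\le\binom ns\Big(\frac{4e\ell}{s}\Big)^s2^{-\rho}.\tag{8}$$

*In particular, if the columns of $X$ are linearly independent, then with probability at least $1-2^{-n/2}$,*

$$\frac{\mathrm{nnz}(\boldsymbol w^*)}{n}>\frac1{32\log_2(2\ell/n)}.\tag{9}$$

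## 6 CONCLUSIONS

Under uniformly random labels, features absent from all support vectors give an average saving of at most 50%. We showed that the exact SVM optimum is not subject to this limit. On a suitable non-generic matrix, almost all weights cancel for almost all labelings, even with a differentiable loss. For a feature with $k$ occurrences, the smallest possible probability of a nonzero weight is exponential in $k$.

We do not know the best constant in that exponent, or whether the logarithm in (9) is necessary. We also do not know whether matrices of practical size can exceed the 50% limit.

## A PROOFS

### A.1 Proof of Proposition 2.1

Let $T$ be the set of the $k$ instances containing feature $j$, and let $X_{\cdot j}$ be its column.

(i) Fix the labels outside $T$, and let $\boldsymbol w'$ solve (1) with the instances in $T$ removed. If $T$ contains no support vector, then $\boldsymbol w^*$ satisfies the optimality condition of the reduced problem, so $\boldsymbol w^*=\boldsymbol w'$. It follows that $y_i(\boldsymbol w')^T\boldsymbol x_i\ge1$ for all $i\in T$. At most one of the $2^k$ labelings of $T$ satisfies these inequalities.

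(ii) Let $\boldsymbol r'(\boldsymbol y)$ be the residual vector with column $j$ removed. It does not depend on the values in that column. By (2), $w_j^*=0$ is equivalent to $X_{\cdot j}^T\boldsymbol r'(\boldsymbol y)=0$, and then $\boldsymbol r=\boldsymbol r'(\boldsymbol y)$. For a cancellation zero, $\boldsymbol r'(\boldsymbol y)$ is not identically zero on $T$. The $k$ values must therefore lie in one of finitely many hyperplanes.

(iii) For least squares,

$$w_j^*=X_{\cdot j}^T\big(XX^T+I/(2C)\big)^{-1}\boldsymbol y$$

is a nonzero linear form in $\boldsymbol y$. Pair the labelings by flipping a label whose coefficient is nonzero. The form vanishes on at most one member of each pair.

For the logistic loss, the optimality equation is analytic, and its Jacobian in $\boldsymbol w$ is positive definite for $C\ge0$. Hence $\boldsymbol w^*(C)$ is analytic on $[0,\infty)$, with derivative $X^T\boldsymbol y/2$ at zero. At least half of the labelings have $X_{\cdot j}^T\boldsymbol y\neq0$. For each of them, $w_j^*(C)$ has only countably many zeros. ∎

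### A.2 Proof of Lemma 4.1

**Stability of the silent set.** Suppose good labelings $\pi$ and $\pi'$ differ in $H$ blocks. By (3), $|E(\pi)-E(\pi')|\le12MH$.

Let $A_\pm(\pi)$ be the set of blocks labeled $\boldsymbol 1$ with $\sigma_b=\pm1$. Then $D(\pi)$ consists of the first $(E(\pi)/2)_+$ elements of $A_+(\pi)$ and the first $(-E(\pi)/2)_+$ elements of $A_-(\pi)$.

Consider the first $p$ elements of a set, taking the whole set if it has fewer than $p$. Changing $p$ by one changes this selection by at most one element. Inserting or deleting one element of the set changes it by at most two. Therefore

$$|D(\pi)\,\triangle\,D(\pi')|\le6MH+2H\le7MH.\tag{10}$$

**Required slopes.** Define

$$\gamma_b^\pi=-t_b^\pi-\partial_tL_{\boldsymbol\pi_b}(1,t_b^\pi).$$

For an active block,

$$-\partial_tL_{\boldsymbol\pi_b}(1,t)=\boldsymbol u^T(\boldsymbol\pi_b-\boldsymbol o-t\boldsymbol u)=-2d(\boldsymbol\pi_b)+1/M-21t.$$

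For $b\notin D(\pi)$, equation (5) gives $-2d(\boldsymbol\pi_b)=32t_b^\pi+64/M$. For $b\in D(\pi)$, the loss has derivative zero and $t_b^\pi=2/M$. In both cases,

$$\gamma_b^\pi=10t_b^\pi+\frac{65}M-\frac{87}M\,\mathbb 1[b\in D(\pi)].\tag{11}$$

**A convex function with these slopes.** We use the standard construction of a convex function as a maximum of prescribed supporting planes (cf. Rockafellar, 1970, Section 24). Define

$$\phi(\boldsymbol t)=5\|\boldsymbol t\|^2+\frac{65}M\sum_bt_b,\qquad P_\pi(\boldsymbol t)=\phi(\boldsymbol t^\pi)+(\boldsymbol\gamma^\pi)^T(\boldsymbol t-\boldsymbol t^\pi),\qquad P=\max_{\pi\text{ good}}P_\pi.$$

With $\boldsymbol\Delta=\boldsymbol t^{\pi'}-\boldsymbol t^\pi$, equation (11) gives

$$P_{\pi'}(\boldsymbol t^{\pi'})-P_\pi(\boldsymbol t^{\pi'})=5\|\boldsymbol\Delta\|^2+\frac{87}M\sum_{b\in D(\pi)}\Delta_b.\tag{12}$$

Each of the $H$ blocks with different labels has $|\Delta_b|\ge1/16$, so $\|\boldsymbol\Delta\|^2\ge H/256$. For $b\in D(\pi)$ there are three cases.

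- If $\boldsymbol\pi'_b\ne\boldsymbol\pi_b$, then $\Delta_b\ge-7/16-4/M\ge-1/2$. There are at most $H$ such blocks.
- If $\boldsymbol\pi'_b=\boldsymbol\pi_b$ and $b\notin D(\pi')$, then $\Delta_b=-4/M$. By (10), there are at most $7MH$ such blocks.
- If $b\in D(\pi')$, then $\Delta_b=0$.

The sum in (12) is thus at least $-29H$, and (12) is at least

$$\Big(\frac5{256}-\frac{2523}{2^{17}}\Big)H=\frac{37H}{2^{17}}\ge0.$$

Consequently, for every good $\pi$ we have $P(\boldsymbol t^\pi)=P_\pi(\boldsymbol t^\pi)$, so $\boldsymbol\gamma^\pi\in\partial P(\boldsymbol t^\pi)$. By the definition of $\boldsymbol\gamma^\pi$, the point $\boldsymbol t^\pi$ is the unique minimizer of the strongly convex function

$$\tfrac12\|\boldsymbol t\|^2+\sum_bL_{\boldsymbol\pi_b}(1,t_b)+P(\boldsymbol t).\tag{13}$$

**Conversion to absolute values.** For fixed $\boldsymbol t$, the expression

$$z+\sum_{\pi'\text{ good}}\big(P_{\pi'}(\boldsymbol t)-z\big)+\sum_{\pi'\text{ good}}\big|P_{\pi'}(\boldsymbol t)-z\big|\tag{14}$$

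has slope $1$ in $z$ above $P(\boldsymbol t)$ and slope at most $-1$ below it. Its minimum is $P(\boldsymbol t)$, attained only at $z=P(\boldsymbol t)$. After replacing $P(\boldsymbol t)$ in (13) by (14), the unique minimizer is therefore $(\boldsymbol t^\pi,z^\pi)$, where $z^\pi=P(\boldsymbol t^\pi)$.

Let $B(\boldsymbol t,z)$ be the sum of the first two terms of (14). Choose an integer $R$ such that $B+R>0$ at all of the finitely many points $(\boldsymbol t^\pi,z^\pi)$. Replacing $B$ by $|B+R|$ preserves convexity and changes the function only by a constant near each of these points. The unique minimizer is thus unchanged.

Finally, take the affine functions $B+R$ and $P_{\pi'}-z$, and multiply their constant terms by $a$. These are the required rational linear forms. ∎

### A.3 Proof of Lemma 4.2

Let $\mu_\pm$ be the fractions of the two labels, and put $\tau=\lambda/h^2$. For large $h$, we have $\mu_\pm\ge1/3$ and $|\tau|\le1$.

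The minimizer in (7) is unique. It has $\bar q=0$, since subtracting the mean preserves the predictions and cannot increase the norm. By symmetry, it is constant on each class. Thus $q_i=\mu_-\omega$ on positive instances and $q_i=-\mu_+\omega$ on negative instances, for some scalar $\omega$. Substitution gives

$$\frac{2V(\lambda)}{h^2}=\min_\omega\ \mu_+\mu_-\omega^2+\theta h^4\Big[\mu_+(1-\tau-\mu_-\omega)_+^2+\mu_-(1+\tau-\mu_+\omega)_+^2\Big].\tag{15}$$

The bracket vanishes exactly when

$$\omega\ge\omega_0:=\max\Big\{\frac{1-\tau}{\mu_-},\ \frac{1+\tau}{\mu_+}\Big\},$$

and $0<\omega_0\le6$. The minimum over this range is $\mu_+\mu_-\omega_0^2$.

For $\omega=\omega_0-x$ with $x>0$, the bracket is at least $x^2/27$. Since $\mu_+\mu_-\le1/4$, the objective in (15) is then at least

$$\mu_+\mu_-\omega_0^2-3x+\frac{h^4x^2}{54}\ \ge\ \mu_+\mu_-\omega_0^2-\frac{122}{h^4}.$$

Hence (15) equals $\mu_+\mu_-\omega_0^2+O(h^{-4})$. For balanced labels,

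$$\mu_+\mu_-\omega_0^2=\max\Big\{(1-\tau)^2\frac{\mu_+}{\mu_-},\ (1+\tau)^2\frac{\mu_-}{\mu_+}\Big\}=(1+|\tau|)^2+O(h^{-5/2}).$$

Multiplying by $h^2/2$ gives $V(\lambda)=h^2/2+|\lambda|+\lambda^2/(2h^2)+O(h^{-1/2})$, which proves the lemma. ∎

### A.4 Proof of Theorem 3.1

The forms $\lambda_g$ and their number $G$ depend only on $k$. We next choose $h$, then the number of copies of $\boldsymbol f$, and finally $S$.

**The set of labelings.** Let $\mathcal Y$ contain all labelings with $y_0=1$, good $\pi$, and all groups balanced, together with their negatives. Since $\boldsymbol w^*(-\boldsymbol y)=-\boldsymbol w^*(\boldsymbol y)$, it suffices to treat $y_0=1$.

We use two inequalities of Hoeffding (1963):

$$\Pr\Big(\Big|\sum_ic_iy_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big),\qquad \Pr\big(\mathrm{Bin}(N,p)<(p-x)N\big)\le e^{-2x^2N}.$$

The squared coefficients of $E(\pi)$ sum to at most $28M^2N$, so

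$$\Pr\big(|E(\pi)|>N/8\big)\le2e^{-N/(3584M^2)}.$$

Each set $A_\pm(\pi)$ from Appendix A.2 has fewer than $N/16$ elements with probability at most $e^{-N/128}$. If none of these three events occurs, $\pi$ is good. With $N=k/6$ and $c=2^{-49}$, it follows that $\pi$ fails to be good with probability at most $4e^{-ck}$.

Each group is unbalanced with probability at most $2e^{-h/2}$. We take $h$ so large that $2Ge^{-h/2}\le e^{-ck}$. Then $\Pr(\mathcal Y)\ge1-5e^{-ck}$.

**Eliminating the auxiliary weights.** Up to a rescaling of the weights, problem (1) on $SX_0$ with parameter $C$ is the problem on $X_0$ with parameter $CS^2$. Put $K=2CS^2$. We require $2C_0S^2\ge h^6$, so that $K\ge h^6$ for all $C\ge C_0$.

Consider a non-anchor instance, and let $p_i$ be its prediction without the private feature. Minimizing over the private weight $x$ gives

$$\min_x\ \frac{x^2}2+\frac K2(1-y_ip_i-y_ix)_+^2=\frac\theta2(1-y_ip_i)_+^2,\qquad\theta=\frac K{1+K}\in[1-h^{-6},1].$$

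The residual at this minimum is

$$r_i=\frac{y_i(1-y_ip_i)_+}{1+K}.\tag{16}$$

After we also minimize over the variables $\boldsymbol q$ of each group, the objective on $X_0$ becomes the convex function

$$F(a,\boldsymbol t,z)=\frac{h^2a^2}2+\frac K2(1-a)_+^2+\frac{\|\boldsymbol t\|^2}2+\frac{z^2}{2h^2}+\theta\sum_bL_{\boldsymbol\pi_b}(a,t_b)+\sum_{g=1}^GV_g\big(\lambda_g(a,\boldsymbol t,z)\big),$$

where $V_g$ is (7) for group $g$. By Lemma 4.2, as $h\to\infty$,

$$F=\frac{(G+1)h^2}2+U(a)+\Psi_\pi+o(1),\qquad U(a)=\frac{h^2}2(a^2-1)+\frac K2(1-a)_+^2.\tag{17}$$

The error is uniform on compact sets, over $K\ge h^6$, and over the labelings under consideration.

**Locating the optimum.** We have $U(1)=0$ and

$$U(a)\ge h^2|a-1|-2/h^2.\tag{18}$$

For $a\ge1$, this follows from $a^2-1\ge2(a-1)$. For $a=1-x$ with $x>0$, it follows from $U(a)\ge-h^2x+Kx^2/2$ and $Kx^2/2-2h^2x\ge-2h^4/K\ge-2/h^2$.

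Write $\boldsymbol\zeta^\pi=(1,\boldsymbol t^\pi,z^\pi)$. The block states are open conditions, and there are finitely many good $\pi$. We can therefore choose $\delta>0$, independent of $h$, with the following property. Throughout the closed ball of radius $\delta$ around $\boldsymbol\zeta^\pi$, the blocks in $D(\pi)$ are silent and all others are active.

Let $\Lambda$ be a common Lipschitz constant of the functions $\Psi_\pi$ on their respective balls. If $h^2\ge\Lambda+1$, then (17) and (18) give, on the boundary sphere,

$$F(a,\boldsymbol t,z)-F(\boldsymbol\zeta^\pi)\ \ge\ |a-1|+\Psi_\pi(1,\boldsymbol t,z)-\Psi_\pi(\boldsymbol\zeta^\pi)-o(1).$$

Without its last term, the right-hand side is continuous and independent of $h$. By Lemma 4.1 it is positive on the sphere, so it has a positive minimum there. For large $h$, we thus have $F>F(\boldsymbol\zeta^\pi)$ on the whole sphere. By convexity, the minimizer of $F$ lies inside the ball. Because the errors are uniform, one choice of $h$ works for all labelings in $\mathcal Y$ and all $K\ge h^6$.

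**Exact cancellation.** At the optimum, the blocks in $D(\pi)$ are silent and all others are active. By (16), Section 4.1, and (4),

$$\boldsymbol f^T\boldsymbol r=\frac1{1+K}\sum_{b\notin D(\pi)}\sigma_b\boldsymbol v^T\boldsymbol\pi_b=0.$$

By (2), any number of appended multiples of $\boldsymbol f$ receive weight zero and leave the residuals unchanged. We append enough copies to form a fraction at least $1-\varepsilon$ of all columns, and call this set $J$. This proves (i) for the L2-loss.

All silent blocks have the same sign $\sigma_b$, so at least $N$ blocks are active. They contain at least $3N=k/2$ support vectors, which proves (ii).

**The L1-loss.** The rows of $X$ are linearly independent, because the anchor row is nonzero and every other row has a private feature. Thus, for each labeling, the hard-margin problem

$$\min\ \tfrac12\|\boldsymbol w\|^2\quad\text{subject to}\quad y_i\boldsymbol w^T\boldsymbol x_i\ge1\ \text{ for all }i$$

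has a unique solution $\boldsymbol w^\infty$ and unique multipliers $\boldsymbol\alpha^\infty$.

The optimal L2-loss objective is at most $\frac12\|\boldsymbol w^\infty\|^2$ for every $C$. As $C\to\infty$, the L2-loss solutions therefore have norm at most $\|\boldsymbol w^\infty\|$, and their constraint violations tend to zero. Hence they converge to $\boldsymbol w^\infty$. For $\boldsymbol y\in\mathcal Y$, it follows that $\boldsymbol w^\infty$ vanishes on $J$.

The multipliers are proportional to $S^{-2}$. We increase $S$ until they are at most $C_0$ for every labeling, which does not affect the preceding steps. Then $(\boldsymbol w^\infty,\boldsymbol\alpha^\infty)$ satisfies the optimality conditions of the L1-loss problem for every $C\ge C_0$. This completes the proof of (i). ∎

### A.5 Proof of Theorem 5.1

Let $T$ be the set of instances containing feature $j$, and fix the labels outside $T$. Consider the labeling $y_i=\operatorname{sign}X_{ij}$ of $T$ and its negative. For these two labelings, (2) gives

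$$|w_j^*|=2C\sum_{i\in T}|X_{ij}|\,|r_i|.$$

So $w_j^*=0$ only if the zero is structural. By the proof of Proposition 2.1(i), at most one labeling of $T$ gives a structural zero. At least one of the $2^k$ labelings of $T$ therefore gives $w_j^*\ne0$. ∎

### A.6 Proof of Theorem 5.2

We begin with a variant of the fact that a $d$-dimensional subspace contains at most $2^d$ sign vectors (Odlyzko, 1988).

**Counting claim.** *Let $\mathcal K$ be a convex set of dimension $d$. Let $(g_i^+,g_i^-)$ be finitely many pairs of affine functions, where the two functions in a pair have no common zero in $\mathcal K$. Then at most $2^d$ sign vectors $(y_i)$ admit a point of $\mathcal K$ at which all $g_i^{y_i}$ vanish.*

We use induction on the number of pairs, the case of no pairs being trivial. If one function of the first pair vanishes on all of $\mathcal K$, then the other has no zero there. The first sign is then forced, and induction gives the bound $2^d$. Otherwise, each of the two zero sets in $\mathcal K$ is empty or convex of dimension at most $d-1$. Each then contributes at most $2^{d-1}$ sign vectors. This proves the claim.

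**Proof of (8).** Choose a set $I$ of $\rho$ linearly independent rows, and fix the labels outside $I$. Also fix a set $Q$ of $s$ features, and let $\mathbb R^Q$ denote the weight vectors supported on $Q$.

The equations $\boldsymbol w^T\boldsymbol x_i=\pm1$ define at most $2\ell$ hyperplanes in $\mathbb R^Q$. They divide it into at most

$$\sum_{i\le s}\binom{2\ell}i\le\Big(\frac{2e\ell}s\Big)^s$$

closed cells. On each cell, all the functions $(1\pm\boldsymbol w^T\boldsymbol x_i)_+$ are affine.

Suppose $\boldsymbol w\in\mathbb R^Q$ is optimal for some labeling of $I$. By (2),

$$X_I^T\boldsymbol r_I=\frac{\boldsymbol w}{2C}-\sum_{i\notin I}y_i(1-y_i\boldsymbol w^T\boldsymbol x_i)_+\,\boldsymbol x_i.$$

Applying a fixed left inverse of $X_I^T$ gives $r_i=\psi_i(\boldsymbol w)$ for $i\in I$. Each function $\psi_i$ is affine on every cell and does not depend on the labels in $I$. Define

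$$g_i^+(\boldsymbol w)=\psi_i(\boldsymbol w)-(1-\boldsymbol w^T\boldsymbol x_i)_+,\qquad g_i^-(\boldsymbol w)=\psi_i(\boldsymbol w)+(1+\boldsymbol w^T\boldsymbol x_i)_+.$$

Optimality implies $g_i^{y_i}(\boldsymbol w)=0$ for all $i\in I$. Moreover, $g_i^--g_i^+\ge2$ everywhere, so the counting claim applies. Each cell thus accounts for at most $2^s$ of the $2^\rho$ labelings of $I$. Summing over the cells and over the $\binom ns$ choices of $Q$ proves (8). The same argument with $Q=\emptyset$ gives $\Pr(\boldsymbol w^*=\boldsymbol 0)\le2^{-\rho}$.

**Proof of (9).** Here $\rho=n\le\ell$. Put $\beta=\log_2(2\ell/n)\ge1$ and $s=\lfloor n/(32\beta)\rfloor$. The case $s=0$ was just covered. Otherwise, let $x=s/n\le1/(32\beta)$. Since $\binom ns\le(e/x)^s$ and $x\log_2(1/x)$ is increasing on $(0,1/32]$,

$$\frac1n\log_2\left[\binom ns\Big(\frac{4e\ell}s\Big)^s\right]\le x\Big(\beta+\log_2(2e^2)+2\log_2\frac1x\Big)\le\frac{1+4+10}{32}<\frac12.$$

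By (8), $\Pr(\mathrm{nnz}(\boldsymbol w^*)\le s)\le2^{-n/2}$, which proves (9). ∎
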